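# The complexity of cone-constrained singular values when one cone has few generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least singular value of a matrix relative to two polyhedral cones is NP-hard to compute, but it is easy when one cone is a ray. We determine how far this easy case extends. Computing the maximal angle between two cones is already NP-hard when one cone has two generators and the other is simplicial. When one cone has a fixed number $r\ge2$ of generators, a grid search reaches accuracy $\varepsilon$ with $O(\varepsilon^{-(r-1)/2})$ convex programs. Our main result is that, up to factors quasi-polynomial in the input length, the optimal exponent of $1/\varepsilon$ over all deterministic algorithms is exactly $\tau(r-1)/2$. Here $\tau\le1$ is the optimal exponent for the satisfiability of general Boolean circuits. Thus the exponent of the grid search can be improved if and only if that of exhaustive search for circuits can. We also prove W[1]-hardness of the maximal angle with respect to the dimension, and of the least Pareto singular value with respect to the number of columns.

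**Keywords.** Cone-constrained singular values, maximal angle, Pareto singular values, fine-grained complexity, parameterized complexity.

**AMS subject classification.** 15A18, 90C26, 68Q17, 68Q27

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, and let $P=G\mathbb R^p_+\subseteq\mathbb R^m$ and $Q=H\mathbb R^q_+\subseteq\mathbb R^n$ be nonzero polyhedral cones. The least singular value of $A$ relative to $(P,Q)$ is

$$\mathrm{SV}(A,P,Q):\qquad \lambda^*=\min\{\langle u,Av\rangle:\ u\in P,\ v\in Q,\ \|u\|=\|v\|=1\}.$$

For $A=I_d$, this is the problem $\mathrm{MA}(P,Q)$, and $\arccos\lambda^*$ is the maximal angle between two cones of $\mathbb R^d$. For two nonnegative orthants, it is the least Pareto singular value problem $\mathrm{PSV}(A)$.

Barbarino, Gillis and Sossa [3] proved that the three problems are NP-hard. They also observed that one projection solves the problem when one cone is a ray [3, Section 3.3]. Their exact active-set method examines $O(N^d)$ supports for $\mathrm{MA}(P,Q)$, where $N=p+q$. They left the complexity of approximation open [3, Remark 1]. This raises two questions. What is the cost of replacing the ray by a cone with a few generators? Must the exponent of an exact method grow with the dimension?

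The closest earlier results concern quadratic programming. Pardalos and Vavasis [19] proved NP-hardness with one negative eigenvalue; see also Matsui [17]. Vavasis [20] approximated problems with $k$ negative eigenvalues in time proportional to $\varepsilon^{-k/2}$. Knauer, König and Werner [14] proved that Euclidean norm maximization over a polytope is W[1]-hard with respect to the dimension. We know of no earlier result that identifies the optimal exponent of $1/\varepsilon$ for explicitly given inputs, either for cones or for quadratic programs.

We express this exponent through a single constant. Write $\mathrm{qp}(L)$ for a factor $2^{(\log L)^{O(1)}}$, and define

$$\tau=\inf\{c\ge0:\ \text{satisfiability of circuits with $\nu$ inputs and size $s$ is decidable in time } 2^{c\nu}\mathrm{qp}(s)\}.\tag{1}$$

Exhaustive search gives $\tau\le1$. The equality $\tau=1$ follows from the strong exponential time hypothesis for *general polynomial-size circuits*; see [1] for hypotheses of this kind. The recently announced refutations of the exponential time hypothesis, discussed in [18], concern formulas of fixed clause width. To our knowledge they do not give $\tau<1$. Our main theorem holds whatever the value of $\tau$.

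**Contribution and outline of the paper.** In Section 2, we prove that $\mathrm{MA}(P,Q)$ is NP-hard, and W[1]-hard with respect to $d$, when $Q$ has two generators (Theorem 1). We also prove that $\mathrm{PSV}(A)$ is W[1]-hard with respect to the number of columns (Theorem 2). In Section 3, we give a grid algorithm with exponent $(r-1)/2$ for instances with $\operatorname{rank}(G^\top AH)\le r$, where $r$ is fixed (Theorem 3). In Section 4, we prove that the optimal exponent, up to quasi-polynomial factors, is $\tau(r-1)/2$ (Theorem 4). The lower bound already holds for the angle between a simplicial cone and a cone with $r$ orthonormal generators.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$ and $\Delta_p=\{x\in\mathbb R^p_+:\langle\mathbf 1,x\rangle=1\}$. The canonical vectors are $e_i$, and $Q_r$ is the cone generated by $-e_1,\dots,-e_r$ in the ambient space. A cone is *simplicial* if its generators are linearly independent.

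Inputs are rational, and generators need not have unit norm. The input length $L$ includes the binary encoding of the accuracy $\varepsilon\in(0,1)$, if there is one. Algorithms are deterministic. A problem that is W[1]-hard with respect to $d$ has no algorithm with running time $g(d)L^{O(1)}$, for any computable $g$, unless FPT = W[1]. Deciding whether a graph has a clique of size $\kappa$ is NP-hard, and W[1]-hard with respect to $\kappa$ [7].

## 2 Computational complexity

### 2.1 From polytopes to cones

We first reduce to $\mathrm{MA}(P,Q)$ the question of whether a projected polytope touches a paraboloid. We need an explicit form of Hoffman's classical error bound.

**Lemma 1.** *Let $B$ be an integer matrix with $p$ columns, whose entries are bounded in absolute value by an integer $\rho\ge1$. Let $\Gamma=((p+1)\rho)^{p+1}$. If $\mu\in\Delta_p$ and $\xi:=\|B\mu\|_\infty<1/\Gamma$, then some $\bar\mu\in\Delta_p$ satisfies $B\bar\mu=0$ and $\|\mu-\bar\mu\|_1\le2\Gamma\xi$.*

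*Proof.* The point $(\mu,\xi)$ belongs to the polytope
$$\{(\mu',\xi'):\ \mu'\in\Delta_p,\ \|B\mu'\|_\infty\le\xi'\le\rho\}.$$
Each vertex solves a nonsingular integer system of order $p+1$ with coefficients bounded by $\rho$. By Cramer's rule, it has $\xi'=0$ or $\xi'\ge1/\Gamma$. Write $(\mu,\xi)$ as a convex combination of vertices. Those of the second kind have total weight at most $\Gamma\xi<1$. Deleting them and renormalizing gives $\bar\mu$. ∎

**Definition 1.** A *parabolic system of order $k$* consists of a possibly empty polytope $\Pi=\{x\in\mathbb R^p_+:Bx=c\}$, affine maps $z:\mathbb R^p\to\mathbb R^k$ and $f:\mathbb R^p\to\mathbb R$, and numbers $M,R\ge1$. All data are integers, and every $x\in\Pi$ must satisfy
$$\langle\mathbf 1,x\rangle\le M,\qquad z(x)\ge0,\qquad \|z(x)\|^2\le f(x)\le R^2 .$$
The system is *tight* if $f=\|z\|^2$ at some point of $\Pi$. It is *slack* if $f\ge\|z\|^2+1$ on all of $\Pi$.

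**Lemma 2.** *Given a parabolic system of order $k$, let $\varepsilon=1/(32R^2)$. One can construct in polynomial time a cone $P$ such that the value of $\mathrm{MA}(P,Q_{k+1})$ satisfies*
$$\lambda^*<-\tfrac1{\sqrt2}-\varepsilon\ \text{ if the system is tight},\qquad \lambda^*>-\tfrac1{\sqrt2}+\varepsilon\ \text{ if it is slack}.$$
*One may require either that $P$ be simplicial, or that the ambient dimension be $k+2$ plus the number of rows of $B$.*

*Proof.* Let $\Sigma=\{x\ge0:\langle\mathbf 1,x\rangle\le M\}$, and let $\mu(x)\in\Delta_{p+1}$ be the barycentric coordinates on this simplex. Define the affine maps
$$w=(2Rz,\ R^2-f)\in\mathbb R^{k+1},\qquad t=R^2+f-\tfrac12 .$$
Then
$$(R^2+f)^2-\|w\|^2=4R^2(f-\|z\|^2).\tag{2}$$
Let $K\ge1$ be an integer that bounds $\|(w,t)\|$ at the vertices of $\Sigma$. Let $\Gamma$ be the constant of Lemma 1 for the matrix whose columns are the values of $Bx-c$ at these vertices. Put $T=32\Gamma K^2$ and
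$$u(x)=\big(w(x),\ t(x),\ T(Bx-c),\ \tfrac14\mu(x)\big).$$
Let $P$ be generated by the values of $u$ at the vertices of $\Sigma$. The last block makes $P$ simplicial. Omitting it gives the stated dimension, and the argument below covers both versions.

Every nonzero vector of $P$ is a positive multiple of some $u(x)$ with $x\in\Sigma$. The minimum of $\langle u,v\rangle$ over unit vectors $v\in Q_{k+1}$ is at least $-\|w\|$, with equality when $w\ge0$.

If $a,b\in[0,2R^2]$ and $|a-b|\ge\frac14$, then
$$\Big|\frac{a^2}{a^2+b^2}-\frac12\Big|\ge\frac{|a-b|}{2\max(a,b)}\ge2\varepsilon,\quad\text{and hence}\quad\Big|\frac a{\sqrt{a^2+b^2}}-\frac1{\sqrt2}\Big|>\varepsilon.\tag{3}$$
The last difference has the sign of $a-b$.

Suppose that $f=\|z\|^2$ at some $x\in\Pi$. There $w\ge0$ and $\|w\|=R^2+f\le2R^2$. The remaining blocks of $u(x)$ together have norm at most $t+\frac14=\|w\|-\frac14$. So (3) gives the first assertion.

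Suppose now that the system is slack, and let $x\in\Sigma$. If $T\|Bx-c\|_\infty\ge2K$, then $\|w\|/\|u\|\le\frac12<\frac1{\sqrt2}-\varepsilon$. Otherwise, Lemma 1 gives $\bar x\in\Pi$ with $\|\mu(x)-\mu(\bar x)\|_1\le1/(8K)$. The values of $(w,t)$ at $x$ and $\bar x$ are then within distance $\frac18$.

At $\bar x$ we have $\|w\|\le R^2+f\le 2R^2$, so (2) gives $R^2+f-\|w\|\ge1$, that is, $t-\|w\|\ge\frac12$. At $x$ we therefore have $\|w\|+\frac14\le t\le2R^2$. By (3),
$$\frac{\|w\|}{\|u\|}\le\frac{\|w\|}{\sqrt{\|w\|^2+t^2}}<\frac1{\sqrt2}-\varepsilon.\qquad∎$$

### 2.2 The maximal angle is hard with two generators

The next proof stores several discrete choices as widely separated digits of one number, an idea used in [17, 19]. Each digit here costs only two equations, whatever its range.

**Theorem 1.** *Consider the problem of deciding whether the maximal angle between a polyhedral cone $P\subseteq\mathbb R^d$ and $Q_2$ is at least $3\pi/4$.*

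1. *It is NP-hard, even for simplicial $P$.*
2. *For general polyhedral $P$, it is W[1]-hard with respect to $d$.*

*Proof.* Take a graph without isolated vertices and an integer $\kappa\ge3$. Number its oriented edges $0,\dots,N-1$, and label its vertices by distinct elements of $[N]$. Number the pairs of positions in a $\kappa$-clique by $i=1,\dots,h$, where $h=\binom\kappa2$. Put $\Lambda_i=(4N)^i$.

For each $i$, the variables of our system form a probability distribution of a pair
$$(a_i,b_i)\in\{0,\dots,N-1\}\times\{0,\Lambda_i/4\}.$$
Expectations are linear in these variables. Define $z_0=0$ and $z_i=\mathbb E(\Lambda_ia_i+b_i)$, so that $0\le z_i\le\Lambda_{i+1}/4$. Impose $\mathbb Eb_i=z_{i-1}$ for every $i$.

The edge $a_i$ assigns a vertex to each of the two positions in pair $i$. For each position, impose that the expected label of its vertex is the same in all pairs containing it. Including the normalizations, this takes at most $4h$ equations in total.

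Set
$$z=z_h,\qquad f=\sum_{i=1}^h\mathbb E(\Lambda_i^2a_i^2+2\Lambda_ia_ib_i),\qquad M=h,\qquad R=\Lambda_{h+1}.$$
Then $f\le\sum_i(N\Lambda_i)^2\le R^2$. Let $(a_i',b_i')$ be an independent copy of $(a_i,b_i)$. Since $a_i-a_i'$ is an integer,
$$|\operatorname{Cov}(a_i,b_i)|=\tfrac12\big|\mathbb E(a_i-a_i')(b_i-b_i')\big|\le\tfrac{\Lambda_i}8\,\mathbb E(a_i-a_i')^2=\tfrac{\Lambda_i}4\operatorname{Var}a_i.$$
Expanding $z^2=\sum_i(z_i^2-z_{i-1}^2)$ now gives
$$f-z^2=\sum_i\big(\Lambda_i^2\operatorname{Var}a_i+2\Lambda_i\operatorname{Cov}(a_i,b_i)\big)\ge\frac12\sum_i\Lambda_i^2\operatorname{Var}a_i.\tag{4}$$
So we have a parabolic system of order one, constructed in polynomial time.

If there is a $\kappa$-clique, take each $a_i$ to be the corresponding edge with probability one, and give $b_i$ the mean $z_{i-1}$. By the equality in (4), the system is tight.

Conversely, suppose that $f-z^2<1$ at a feasible point. Then $\Pr(a_i\ne a_i')\le2\operatorname{Var}a_i<1/(4N^2)$. Hence $a_i$ equals some edge $\bar a_i$ with probability greater than $1-1/(4N^2)$. The expected endpoint labels are within $1/4$ of those of $\bar a_i$. The edges $\bar a_i$ therefore agree on the vertex in each position, and they form a clique. Thus the system is slack when there is no clique.

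The two versions of Lemma 2 give the two assertions, the second with $d\le4h+3$. ∎

A quantitative bound follows from *affine degeneracy testing*: given $N>D$ points in $\mathbb Z^D$, decide whether $D+1$ of them lie on a hyperplane. For fixed $D\ge2$, the classical algorithm uses $O(N^D)$ operations [8], and this is optimal for algorithms based on orientation tests [9].

**Proposition 1.** *For fixed $D$, affine degeneracy testing reduces to $O(\log^DN)$ tests of whether a maximal angle is at least $3\pi/4$. Each test has $N+2D+2$ generators in dimension $4D+4$.*

*Proof.* Let the points be $x_1,\dots,x_N$, and put $k=D+1$. Given a coloring $\chi:[N]\to[k]$ and signs $\sigma\in\{\pm1\}^k$, let $P$ be generated by the vectors
$$\Big(e_{\chi(j)}\otimes(2Nj,\ N^2-j^2),\ \ (N^2+j^2)e_{\chi(j)},\ \ \sigma_{\chi(j)}(1,x_j)\Big)\in\mathbb R^{2k}\times\mathbb R^k\times\mathbb R^k .$$
The vectors $(2Nj,N^2-j^2)$ are nonnegative, pairwise nonparallel, and of norm $N^2+j^2$. So a nonnegative combination $(w,t,y)$ of the generators has $w\ge0$ and $\|w\|\le\|t\|$. Equality holds exactly when it uses at most one index of each color.

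The maximal angle between $P$ and $Q_{2k}$ therefore reaches $3\pi/4$ exactly when a nonzero combination of this kind has $y=0$. This means that points of distinct colors satisfy an affine dependence with signs $\sigma$.

Any $k$ distinct indices are distinguished by some $k-1$ binary digits. It thus suffices to try all signs and all colorings that depend on at most $k-1$ digits. ∎

Consequently, if the exponent $D$ is optimal for affine degeneracy testing, then the exponent $d$ of the active-set method cannot be lowered below $d/4-1$ in dimension $d=4D+4$. Here we ignore factors polynomial in the bit length of the entries.

### 2.3 The least Pareto singular value is hard with few columns

When its value is negative, $\mathrm{PSV}(A)$ amounts to maximizing $\|(-Av)_+\|/\|v\|$ over $\Delta_n$. For fixed $n\ge3$, the arrangement of hyperplanes defined by the rows of $A$ divides $\Delta_n$ into cells that can be triangulated with $O(m^{n-1})$ simplices. On each simplex the numerator squared is one quadratic form, so the problem has constant size. This is the standard arrangement method [8]; see [2] for a related algorithm for nonnegative PCA. The next result shows that improving the exponent $n-1$ would improve affine degeneracy testing.

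**Theorem 2.** *Consider the problem of deciding, for an integer matrix $A$ and an integer $C>0$, whether the value of $\mathrm{PSV}(A)$ is less than $-\sqrt C$.*

1. *It is W[1]-hard with respect to the number $n$ of columns.*
2. *For fixed $n$, affine degeneracy testing for $N$ points of $\mathbb Z^{n-1}$ reduces to $2^n$ instances with $O(N)$ rows and $n$ columns.*

*Proof.* We reduce from the following question. Given $a_1,\dots,a_M\in\mathbb Z^n$ and $k\in[M]$, do at least $k$ of the forms $\langle a_i,v\rangle$ vanish at a common point $v\in\Delta_n$? We count vanishing forms with narrow bumps, as is done with piecewise linear functions in [10].

The function
$$b(t)=(t+2)_+^2-2(t+1)_+^2+2(t-1)_+^2-(t-2)_+^2$$
vanishes for $|t|\ge2$ and satisfies $0\le b\le b(0)=2$. Let $\Gamma$ be the constant of Lemma 1 for the matrix with rows $a_i$. For $0\ne v\ge0$, put $\ell=\langle\mathbf 1,v\rangle$ and
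$$\Phi(v)=\sum_{i=1}^M\ell^2\,b\big(2\Gamma\langle a_i,v\rangle/\ell\big)-(2k-1)\ell^2 .$$
If $k$ forms vanish at $v$, then $\Phi(v)>0$. Conversely, if $\Phi(v)>0$ with $v\in\Delta_n$, then at least $k$ forms satisfy $|\langle a_i,v\rangle|<1/\Gamma$. By Lemma 1, they have a common zero in $\Delta_n$.

The function $\Phi$ is a sum of $O(M)$ terms $\pm\langle c,v\rangle_+^2$ with $c\in\mathbb Z^n$. Lagrange's identity removes the negative terms:
$$-\langle c,v\rangle_+^2=\langle -c,v\rangle_+^2+\sum_{i\ne j}(c_iv_j-c_jv_i)_+^2-\|c\|^2\|v\|^2 .$$
Hence $\Phi(v)=\|(-Av)_+\|^2-C\|v\|^2$ for an integer $C>0$ and an integer matrix $A$ with $O(Mn^2)$ rows. The answer to the question is yes exactly when $\lambda^*<-\sqrt C$.

For assertion 1, take a graph on $[N]$ and let $n=\kappa+1$. For each $i\in[\kappa]$, use the family of forms $\kappa Nv_i-a\ell$ with $a\in[N]$. For each $i<j\le\kappa$, use the family $\kappa N(v_i+Nv_j)-(a+Na')\ell$, where $(a,a')$ ranges over the oriented edges. At most one form of each family vanishes at a point of $\Delta_n$. So $k=\kappa+\binom\kappa2$ forms vanish exactly when the numbers $\kappa Nv_i$, $i\in[\kappa]$, are the vertices of a clique. Every clique arises in this way, since the last coordinate of $v$ can complete the sum to one.

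For assertion 2, take $a_i=(1,x_i)$ and $k=n$, and try all $2^n$ sign changes of the coordinates. ∎

## 3 An algorithm for instances of low rank

We now approximate $\lambda^*$ when $G^\top AH$ has rank at most $r$. This covers the cases where $A$ has rank at most $r$, and where one cone has at most $r$ generators. The grid is the one used by Bronshtein and Ivanov [6] to approximate convex bodies.

**Theorem 3.** *Fix $r\ge1$, and suppose that $\operatorname{rank}(G^\top AH)\le r$. There is a list of $O(\varepsilon^{-(r-1)/2})$ rational numbers whose minimum is within $\varepsilon\|A\|$ of $\lambda^*$. Each number can be computed from the input and its index in time $L^{O(1)}$.*

*Proof.* If $G^\top AH\ge0$, the optimum is attained at a pair of normalized generators [3, Proposition 1], and one number suffices. Otherwise $\lambda^*<0$, and the constraints $\|u\|=\|v\|=1$ may be relaxed to $\|u\|,\|v\|\le1$.

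Multiply $A$ on the left and right by the orthogonal projectors onto the spans of $P$ and $Q$. The resulting matrix $\hat A$ gives the same objective, has the rank of $G^\top AH$, and satisfies $\|\hat A\|\le\|A\|$. We may assume that its row space $E$ has dimension exactly $r$. Let $\mathcal K$ be the orthogonal projection of $\{v\in Q:\|v\|\le1\}$ onto $E$, and define
$$\psi(y)=\max_{u\in P,\ \|u\|\le1}-\langle u,\hat Ay\rangle=\|\operatorname{proj}_P(-\hat Ay)\| .$$
Then $\psi$ is $\|A\|$-Lipschitz and $-\lambda^*=\max_{\mathcal K}\psi$.

Choose a rational orthogonal basis of $E$ with lengths in $[1,2]$. Let $\mathcal D$ be the box of points whose coordinates in this basis lie in $[-2,2]$, and put $J=\lceil\sqrt{r/\varepsilon}\,\rceil$. The grid consists of the boundary points of $\mathcal D$ with coordinates in $\mathbb Z/J$. It has at most $2r(4J+1)^{r-1}$ points, and every boundary point is within $\sqrt\varepsilon$ of one of them. For a grid point $g$, let $y(g)$ be the point of $\mathcal K$ nearest to $g$.

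Let $(u^*,v^*)$ be optimal, let $y^*$ be the projection of $v^*$ onto $E$, and put $c=-\hat A^\top u^*\in E$. Then $\langle c,y^*\rangle=-\lambda^*>0$. Since $\mathcal D$ contains the ball of radius 2 in $E$, the point $g^*=y^*+tc/\|c\|$ is on its boundary for some $t\ge1$. Choose a grid point $g$ within $\sqrt\varepsilon$ of $g^*$, and let $y=y(g)$. The nearest-point inequality $\langle g-y,y^*-y\rangle\le0$ gives
$$\frac t{\|c\|}\langle c,y^*-y\rangle=\langle g^*-y^*,y^*-y\rangle\le\langle g^*-g,y^*-y\rangle-\|y^*-y\|^2\le\frac\varepsilon4 .$$
Since $\psi(y)\ge\langle c,y\rangle$, we obtain
$$-\lambda^*-\tfrac14\varepsilon\|A\|\ \le\ \max_g\psi(y(g))\ \le\ -\lambda^* .$$

The set $\{v\in Q:\|v\|\le1\}$ is a convex body in the span of $Q$. It has a polynomial-time membership test, and a basis of generators yields an interior ball. The ellipsoid method [12] therefore computes $y(g)$ within $\varepsilon/4$ in polynomial time. At a rational point, $\psi^2$ is computed exactly by convex quadratic programming [15]. Evaluating $-\psi$ within $\varepsilon\|A\|/4$ at the computed points gives the list. ∎

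## 4 The optimal exponent

To match Theorem 3, we must encode a circuit with $\nu$ inputs using $r$ generators and a gap of order $2^{-2\nu/(r-1)}$. Any further loss exponential in $\nu$ would change the exponent. We first encode the circuit in a polytope with a constant gap. We then project its Boolean inputs onto an evenly spaced grid on a paraboloid.

### 4.1 From circuits to polytopes

In the usual linear relaxation of a circuit, an error in the inputs can double at each level. We avoid this by encoding the values of the gates as a polynomial, and checking several of its values together along a curve. This device comes from interactive proofs [11, 16]. Kalai, Raz and Regev [13] used related proof systems to obtain gap versions of linear programming.

**Lemma 3.** *Given a circuit of size $s$ with $\nu$ inputs, one can construct in time $2^{O(\log^2s)}$ a system of linear equations with coefficients $0,\pm1$ in nonnegative variables. The variables are bounded by one on the solution set and include $b=(b_1,\dots,b_\nu)$. Moreover:*

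1. *If the circuit accepts $a\in\{0,1\}^\nu$, some solution has $b=a$.*
2. *If the circuit rejects $a\in\{0,1\}^\nu$, every solution has $\|b-a\|_1\ge\frac12$.*

*Proof.* We may assume that the nodes are $1,\dots,s$ with $s\ge2$. The first $\nu$ are the inputs, each other node is the NAND of two earlier nodes, and node $s$ is the output. Let $h=\lceil\log_2s\rceil$, and let $\mathbb F$ be a prime field with $4hs\le|\mathbb F|\le8hs$. Label the nodes by distinct points $\omega_t\in\{0,1\}^h$. Let $\chi_t$ be the multilinear polynomial on $\mathbb F^h$ that equals one at $\omega_t$ and zero at the other Boolean points.

For an input $a$, let $g_t\in\{0,1\}$ be the value of node $t$, and put $F_t=\sum_{j\le t}g_j\chi_j$. If node $t$ is the NAND of nodes $i$ and $j$, then
$$F_t(\omega)=F_{t-1}(\omega)+\big(1-F_{t-1}(\omega_i)F_{t-1}(\omega_j)\big)\chi_t(\omega).\tag{5}$$
For such $t$ and each $\omega\in\mathbb F^h$, let $\gamma_{t,\omega}:\mathbb F\to\mathbb F^h$ be the curve of degree at most two that takes the values $\omega,\omega_i,\omega_j$ at $0,1,2$.

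*The system.* Besides $b$, the variables are probability distributions $Y_{t,\omega}$ on $\mathbb F$, for $0\le t\le s$ and $\omega\in\mathbb F^h$, and the auxiliary probability distributions $X_{t,\omega}$ below. We impose three kinds of conditions.

- Each $Y_{0,\omega}$ is concentrated at $0$, and $Y_{s,\omega_s}$ is concentrated at $1$.
- For an input node $t$, $X_{t,\omega}$ is a distribution of a pair $(c,e)\in\mathbb F\times\{0,1\}$. Under it, $c$ has law $Y_{t-1,\omega}$, the event $e=1$ has probability $b_t$, and $c+e\chi_t(\omega)$ has law $Y_{t,\omega}$.
- For a NAND node $t$, $X_{t,\omega}$ is a distribution of a univariate polynomial $\phi$ over $\mathbb F$ of degree at most $2h$. Under it, $\phi(\xi)$ has law $Y_{t-1,\gamma_{t,\omega}(\xi)}$ for every $\xi\in\mathbb F$, and $\phi(0)+(1-\phi(1)\phi(2))\chi_t(\omega)$ has law $Y_{t,\omega}$.

All these conditions are linear equations with coefficients $0,\pm1$, and they do not depend on $a$. The system has size $|\mathbb F|^{O(h)}=2^{O(\log^2s)}$.

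*Assertion 1.* Concentrate $Y_{t,\omega}$ at $F_t(\omega)$. Concentrate $X_{t,\omega}$ at $(F_{t-1}(\omega),a_t)$ for an input node, and at $F_{t-1}\circ\gamma_{t,\omega}$ for a NAND node. By (5), this is a solution with $b=a$ when $a$ is accepted.

*Assertion 2.* Fix a solution and a rejected input $a$, with its polynomials $F_t$. Define
$$\eta_t=\max_{\omega\in\mathbb F^h}\ Y_{t,\omega}\big(\mathbb F\setminus\{F_t(\omega)\}\big).$$
Then $\eta_0=0$, and $\eta_s=1$ because $F_s(\omega_s)=0$. At an input node, a union bound gives $\eta_t\le\eta_{t-1}+|b_t-a_t|$.

At a NAND node, fix $\omega$ and put $\phi^*=F_{t-1}\circ\gamma_{t,\omega}$. Let $\delta$ be the probability under $X_{t,\omega}$ that $\phi\ne\phi^*$. Distinct polynomials of degree at most $2h$ agree at no more than $2h$ points, so
$$(|\mathbb F|-2h)\,\delta\le\sum_{\xi\in\mathbb F}\Pr\big(\phi(\xi)\ne\phi^*(\xi)\big)\le|\mathbb F|\,\eta_{t-1}.$$
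By (5), $Y_{t,\omega}$ gives mass at most $\delta$ to the values other than $F_t(\omega)$. Hence $\eta_t\le(1-\frac1{2s})^{-1}\eta_{t-1}$. Combining the bounds for all nodes,
$$1=\eta_s\le\Big(1-\frac1{2s}\Big)^{-s}\|b-a\|_1\le2\|b-a\|_1.\qquad∎$$

### 4.2 From the Boolean cube to a paraboloid

The widely separated digits of Theorem 1 would lose a constant factor in the exponent. We use repeated reflections instead, as in the polyhedral approximations of the disc and the parabola in [4, 5]. Lower bounds on the two branches of each reflection tie them to the input bits.

**Lemma 4.** *Fix $k\ge1$. Given a circuit of size $s$ with $\nu$ inputs, one can construct in time $2^{O(\log^2s)}$ a parabolic system of order $k$ with $R=k\,2^{\lceil\nu/k\rceil+1}$. It is tight if the circuit is satisfiable, and slack otherwise.*

*Proof.* Let $\beta=\lceil\nu/k\rceil$, and add unused inputs so that there are $k\beta$ of them. Start with the system of Lemma 3, and split $b$ into $k$ groups of size $\beta$. For one group $b_1,\dots,b_\beta$, add variables $x_i^+,x_i^-$. Define
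$$\zeta_0=1,\qquad \zeta_i=2^i+x_i^+-x_i^-,$$
and impose
$$x_i^++x_i^-=\zeta_{i-1},\qquad x_i^+\ge b_i,\qquad x_i^-\ge1-b_i\qquad(i\in[\beta]).$$
By induction, $1\le\zeta_i\le2^{i+1}-1$. Also $(\zeta_i-2^i)^2=\zeta_{i-1}^2-4x_i^+x_i^-$. The affine function
$$S=1+\sum_{i=1}^\beta(2^{i+1}\zeta_i-4^i)$$
therefore satisfies $S\le4^{\beta+1}$ and
$$S-\zeta_\beta^2=4\sum_ix_i^+x_i^-\ge4\sum_ib_i(1-b_i)\ge2\sum_i\min(b_i,1-b_i).\tag{6}$$

Let $z\in\mathbb R^k$ collect the values $\zeta_\beta$ of the $k$ groups, and let $f$ be the sum of their functions $S$. Introduce slack variables for the inequalities. All variables are bounded by $2^\beta$, which provides $M$. We obtain a parabolic system with the stated $R$.

If $a$ is accepted, take a solution with $b=a$, and set $x_i^+=b_i\zeta_{i-1}$ and $x_i^-=(1-b_i)\zeta_{i-1}$ successively in each group. This is feasible because $\zeta_{i-1}\ge1$. All products $x_i^+x_i^-$ vanish, so $f=\|z\|^2$.

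If no input is accepted, take any feasible point and round $b$ to a nearest Boolean vector $a$. By (6) and Lemma 3, $f-\|z\|^2\ge2\|b-a\|_1\ge1$. ∎

### 4.3 Improving the grid is equivalent to improving exhaustive search

**Theorem 4.** *Fix $r\ge2$. Let $\alpha_r$ be the infimum of the $\alpha\ge0$ for which the value of $\mathrm{SV}(A,P,Q)$ can be computed within $\varepsilon\|A\|$, in time $\varepsilon^{-\alpha}\mathrm{qp}(L)$, on all instances with $\operatorname{rank}(G^\top AH)\le r$. Then*
$$\alpha_r=\tau\,\frac{r-1}2 .$$
*The infimum is the same if the instances are restricted to $\mathrm{MA}(P,Q_r)$ with $P$ simplicial.*

*Proof.* The restricted instances have rank at most $r$. It therefore suffices to prove the upper bound in general and the lower bound for the restricted instances.

Let $c>\tau$. Allowing repetitions, the list of Theorem 3 can be indexed by
$$\nu=\tfrac{r-1}2\log_2(1/\varepsilon)+O(1)$$
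bits. Its entries are computable in polynomial time. So for any threshold we can construct a circuit of size $L^{O(1)}$ that reads an index and tests whether the entry is below the threshold. The entries have polynomial bit length, and binary search finds their minimum with $L^{O(1)}$ satisfiability tests. By (1), this takes time $\varepsilon^{-c(r-1)/2}\mathrm{qp}(L)$.

Conversely, suppose that the restricted instances can be solved in time $\varepsilon^{-\alpha}\mathrm{qp}(L)$. Given a circuit of size $s$ with $\nu$ inputs, apply Lemma 4 with $k=r-1$, and then Lemma 2. This gives a restricted instance with
$$L=2^{O(\log^2s)},\qquad 1/\varepsilon=32R^2=O\big(2^{2\nu/(r-1)}\big).$$
An approximation of $\lambda^*$ within $\varepsilon$ is below $-1/\sqrt2$ exactly when the circuit is satisfiable. Satisfiability is thus decided in time $2^{2\alpha\nu/(r-1)}\mathrm{qp}(s)$, and so $\tau\le2\alpha/(r-1)$. ∎

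**Corollary 1.** *If $\tau=1$, then for every fixed $r\ge2$ and $\delta>0$, no algorithm approximates the value of $\mathrm{MA}(P,Q_r)$ within $\varepsilon$ in time $\varepsilon^{-(r-1)/2+\delta}L^{O(1)}$, even for simplicial $P$.*

**Remark 1** (Quadratic programming). In Lemma 4, the function $f-\|z\|^2$ is a concave quadratic whose Hessian has rank at most $k$. Its values on the polytope lie in $[0,R^2]$. After a feasibility check, minimizing it within a fraction $\varepsilon=1/(2R^2)$ of its range decides satisfiability. Hence the exponent $k/2$ in the algorithm of Vavasis [20] is also optimal if $\tau=1$.

## 5 Conclusion

The polynomial-time case of [3], in which one cone is a ray, does not extend to two generators unless P = NP. Up to quasi-polynomial factors, each further generator raises the optimal exponent of $1/\varepsilon$ by exactly $\tau/2$. Unless FPT = W[1], the dimension cannot be removed from the exponent of exact methods for the maximal angle, even when one cone has two generators.

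Two questions remain open. We do not know whether Lemma 3 holds with polynomial size, which would allow polynomial factors in both (1) and Theorem 4. For exact computation in dimension $d$, a factor of about four separates the exponent of the active-set method from the conditional bound given by Proposition 1.
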